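# Sharp Worst-Case Dependence of the Privacy Budget on the Prediction Horizon in Dual-Gradient Distributed Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** In dual-gradient distributed model predictive control (DMPC), each subsystem answers a price sequence with a predicted load. Differential-privacy noise must cover the change of this load over the whole horizon. This paper asks how the cost of that protection grows with the horizon $N$. We consider controllable linear subsystems with strongly convex quadratic costs and polytopic constraints, whose states can be steered to the origin with a fixed margin. Suppose that prices lie in $[0,\Lambda]$, $\Lambda\ge2$, and that the state moves by at most $\Delta\le1$. We prove that the load moves by $O(\min\{N,\Lambda\ln(1+\sqrt{N\Delta/\Lambda})\})$ in the $L_1$ norm and by $O(\min\{N,\Lambda\Delta\}^{1/2})$ in the Euclidean norm, whichever constraints are active. One box-constrained double integrator attains both orders once $\Lambda$ and $N/\ln(e/\Delta)$ exceed a constant. Consequently, for a fixed number of iterations at one sampling instant, the worst-case budget of the Laplace-perturbed algorithm is $\Theta(N)$ with unbounded prices and $\Theta(\log N)$ with a sufficiently large fixed cap. Under a Slater margin, such a cap excludes no optimal price. We also determine exactly which nondecreasing noise profiles along the horizon keep the worst-case capped budget bounded.

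## I. Introduction

Prices are a standard way to coordinate subsystems that share a constraint [2], [3]. At each iteration, a subsystem solves its own constrained control problem at the current prices and updates those prices with its predicted load. Because the load depends on the measured state, the messages can disclose that state. Zhang, Wang, Song, and Li [1] therefore add Laplace noise to the exchanged prices and analyze the scheme through differential privacy (DP).

The budget in [1] is proportional to an assumed constant that bounds the $L_1$ distance between two predicted loads. This distance is a sum over the prediction horizon. Since the noise can move the prices anywhere, it must be bounded at every price sequence. Hence the question of this paper: *does a subsystem lose privacy by planning further ahead, and if so, how much?*

Existing sensitivity bounds do not settle this question. They use a bound on an agent's total contribution [5], exploit the form of vehicle-charging constraints [6], concern perturbations of the cost [7], or involve a condition number of the constraint matrix [8], which here depends on $N$. In optimal control, the influence of the initial state is known to decay exponentially under regularity conditions that are uniform in the horizon, such as uniform linear independence of the active constraints [9]–[11]. A summable decay is the starting hypothesis of the regret analysis in [12], where it is also observed that constraints can destroy it. A privacy proof cannot assume such regularity, because the noise selects the active set.

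We answer the question for privacy of the measured state. First, under Assumptions 1 and 2 below, we bound the sensitivity in terms of the horizon, the price cap, and the adjacency radius. Unlike [9]–[12], we impose no condition on the active constraints. Second, we show that the bounds are sharp in all three parameters at once, for caps above a constant and horizons at least logarithmic in $1/\Delta$. The extremal plant is subsystem 1 of the simulation in [1], with its constraints and weights unchanged. Third, we prove that, for a fixed number of iterations, the worst-case budget of the algorithm of [1] is linear in $N$, and that capping the prices makes it logarithmic. With the cap, Gaussian noise or slowly growing Laplace noise removes the dependence on $N$. To our knowledge, these sensitivity laws are new also as perturbation results for constrained linear-quadratic control.

Our upper bounds build on the supporting prices and value-loss inequality of economic turnpike theory [13], [14]. Time-weighted energy estimates are classical for second-order monotone evolution equations [15]. The passage from sensitivity to privacy follows [4].

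Section II states the problem. Section III proves the sensitivity bounds, and Section IV derives their consequences for privacy. Section V works through an example, and Section VI concludes.

**Notations:** $\|\cdot\|$, $\|\cdot\|_1$, and $\|\cdot\|_\infty$ are the Euclidean, $L_1$, and maximum norms, and $\|z\|_H^2=z^\top Hz$. For a sequence $v=(v_0,\dots,v_{N-1})$ and positive weights $\omega_\ell$, let $\|v\|_\omega^2=\sum_\ell\omega_\ell\|v_\ell\|^2$. The projection onto a convex set $\mathcal Z$ is $\Pi_{\mathcal Z}$, and its normal cone at $z$ is $\mathrm{nc}_{\mathcal Z}(z)$. We write $\partial^2y_\ell=y_{\ell+1}-2y_\ell+y_{\ell-1}$. The positive constants $C$ and $c$ may change from line to line. They depend on the system data and the constants in the assumptions, but never on $N$, $\Lambda$, or $\Delta$.

## II. Problem Formulation and Preliminaries

### A. Problem Description

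Fix one sampling instant, and let $x_i\in\mathbb R^{n_i}$ be the measured state of subsystem $i\in\{1,\dots,M\}$. A *plan* from $x_i$ is a sequence $z_{i,\ell}=(x_{i,\ell},u_{i,\ell})$, $0\le\ell<N$, with

$$x_{i,0}=x_i,\quad x_{i,\ell+1}=A_ix_{i,\ell}+B_iu_{i,\ell},\quad z_{i,\ell}\in\mathcal Z_i:=\mathcal X_i\times\mathcal U_i,\quad x_{i,N}\in\mathcal X_i^f .$$

Its cost is

$$J_i(z_i)=\sum_{\ell=0}^{N-1}\|z_{i,\ell}-z^r_{i,\ell}\|_{H_i}^2+\|x_{i,N}\|_{P_i}^2,\qquad H_i=\mathrm{diag}(Q_i,R_i),$$

where $z^r_{i,\ell}\in\mathcal Z_i$ is a public reference. The DMPC problem minimizes $\sum_iJ_i$ subject to $p$ global constraints per stage,

$$\sum_{i=1}^M\Psi_iz_{i,\ell}\le b_\ell,\qquad 0\le \ell<N. \tag{1}$$

The problem of [1] is the case $z^r=0$ with a particular tightened sequence $b_\ell$.

**Assumption 1.** Each $(A_i,B_i)$ is controllable, $Q_i>0$, $R_i>0$, and $P_i\ge0$. The sets $\mathcal X_i$ and $\mathcal U_i$ are compact polytopes with the origin in their interiors. The set $\mathcal X_i^f\subseteq\mathcal X_i$ is a polytope containing the origin.

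**Assumption 2.** Each $x_i$ lies in a known closed convex set $\mathcal D_i$. Let $n=\max_in_i$. There are $\sigma>0$ and $N_0\ge2n$ such that every point of $\mathcal D_i$ is steered to the origin in $N_0$ steps by a trajectory $\bar z_i$ with $(1+\sigma)\bar z_{i,\ell}\in\mathcal Z_i$. The horizon satisfies $N\ge N_0$.

Both assumptions are in force throughout the paper.

### B. Distributed Dual-Gradient Method

For prices $\lambda=(\lambda_0,\dots,\lambda_{N-1})\in\mathbb R_+^{Np}$, let $z_i(x_i,\lambda)$ be the unique plan minimizing $J_i+\sum_\ell\lambda_\ell^\top\Psi_iz_{i,\ell}$. The *response* $g_i(x_i,\lambda)\in\mathbb R^{Np}$ has blocks $\Psi_iz_{i,\ell}(x_i,\lambda)-b_\ell/M$.

Subsystem $i$ has a nonempty neighbor set $\mathcal N_i$ not containing $i$, weights $L_{ij}>0$ for $j\in\mathcal N_i$, and $L_{ii}=-\sum_{j\in\mathcal N_i}L_{ij}$. Fix step sizes $\gamma^k>0$, weakening factors $\chi^k>0$, and a cap $\Lambda\in[2,\infty]$.

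**Algorithm 1.** Start from public prices $\lambda_i^0\in[0,\Lambda]^{Np}$. For $k=0,\dots,\bar k$, where $\bar k\ge1$, each subsystem sends $\hat\lambda_i^k=\lambda_i^k+\zeta_i^k$ and sets

$$\lambda_i^{k+1}=\Pi_{[0,\Lambda]^{Np}}\Big[\lambda_i^k+\chi^k\sum_{j\in\mathcal N_i}L_{ij}(\hat\lambda_j^k-\lambda_i^k)+\gamma^kg_i(x_i,\lambda_i^k)\Big]. \tag{2}$$

Unless stated otherwise, the entries of $\zeta_i^k$ are independent Laplace variables of scale $\nu^k$. For $\Lambda=\infty$, the box is $\mathbb R_+^{Np}$ and (2) is the update of [1, Algorithm 3].

### C. On Differential Privacy

**Definition 1.** Fix $\Delta\in(0,1]$. Algorithm 1 is $(\epsilon,\delta)$-DP for subsystem $i$ if

$$\mathbb P[\mathcal O]\le e^\epsilon\,\mathbb P'[\mathcal O]+\delta$$

for every initialization, every measurable set $\mathcal O$ of message sequences, and every two runs that differ only in states $x_i,x_i'\in\mathcal D_i$ with $\|x_i-x_i'\|\le\Delta$. The *budget* $\epsilon_i$ is the least such $\epsilon$ for $\delta=0$.

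As in [1], the eavesdropper sees every message and the guarantee covers every initialization. The adjacency relation differs: [1] compares constraint functions that agree near the optimum, whereas we compare measured states. Our results therefore neither use nor contradict the privacy theorem of [1]. We do not analyze its feasibility check or composition across sampling instants.

Dropping the index $i$, define the sensitivities

$$S_1=\sup\|g(x,\lambda)-g(x',\lambda)\|_1,\qquad S_2=\sup\|g(x,\lambda)-g(x',\lambda)\|,$$

over $\lambda\in[0,\Lambda]^{Np}$ and $x,x'\in\mathcal D$ with $\|x-x'\|\le\Delta$. We will compare them with

$$\Phi_1=\min\Big\{N,\ \Lambda\ln\big(1+\sqrt{N\Delta/\Lambda}\big)\Big\},\qquad \Phi_2=\min\{N,\Lambda\Delta\}^{1/2}.$$

For $\Lambda=\infty$, set $\Phi_1=N$ and $\Phi_2=\sqrt N$.

## III. Sensitivity of the Price Response

### A. Upper Bounds

The local problem has polyhedral constraints. Its solution $z=z(x,\lambda)$ therefore admits costates $\pi_0,\dots,\pi_N$ and normals $\xi_\ell\in\mathrm{nc}_{\mathcal Z}(z_\ell)$ with

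$$w_\ell:=\begin{bmatrix}\pi_\ell-A^\top\pi_{\ell+1}\\-B^\top\pi_{\ell+1}\end{bmatrix}=2H(z_\ell-z_\ell^r)+\Psi^\top\lambda_\ell+\xi_\ell,\qquad \pi_N-2Px_N\in\mathrm{nc}_{\mathcal X^f}(x_N). \tag{3}$$

Every trajectory $\bar z$ of the dynamics, feasible or not, satisfies

$$\sum_{\ell=a}^{a'-1}w_\ell^\top\bar z_\ell=\pi_a^\top\bar x_a-\pi_{a'}^\top\bar x_{a'} . \tag{4}$$

The first lemma bounds the costates at all stages, even if the plan runs along the boundary of its feasible region.

**Lemma 1.** If $x\in\mathcal D$, $\Lambda<\infty$, and $\lambda\in[0,\Lambda]^{Np}$, then $\|\pi_\ell\|\le C\Lambda$ for $0\le\ell\le N$.

*Proof.* Let $\mathcal Z$ contain the centered ball of radius $r$ and lie in the one of radius $\bar r$. Put $G=\max_\ell\|w_\ell-\xi_\ell\|\le C\Lambda$ and $s_\ell=\pi_\ell^\top x_\ell$. Since $\xi_\ell^\top z_\ell\ge r\|\xi_\ell\|$, identity (4) gives

$$r\|w_\ell\|\le s_\ell-s_{\ell+1}+2\bar rG. \tag{5}$$

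Also $s_N\ge0$, because $P\ge0$ and $0\in\mathcal X^f$.

By controllability, there is $K\ge1$ such that every unit vector can be steered to the origin, and reached from it, in $n$ steps with $\|\bar z_\ell\|\le K$. Insert these trajectories in (4) and use (5). With $G_1=2n\bar rG$, this yields

$$\max\{\|\pi_a\|,\|\pi_{a+n}\|\}\le \frac Kr\,(s_a-s_{a+n}+G_1),\qquad 0\le a\le N-n. \tag{6}$$

Let $G_2=\bar rKG_1/r\ge G_1$. If $s_{a+n}\ge s_a$, then (6) gives $|s_a|,|s_{a+n}|\le G_2$. Thus, in all cases,

$$s_a\ge\min\{s_{a+n},-G_2\},\qquad s_{a+n}\le\max\{s_a,G_2\}.$$

By (5), $s_a\ge-G_1$ for $a>N-n$, and $s_a\le s_0+G_1$ for $a<n$. Backward and forward induction now give

$$-G_2\le s_a\le\max\{s_0+G_1,G_2\},\qquad 0\le a\le N.$$

To bound $s_0$, take $\bar z$ from Assumption 2. Since $\xi_\ell^\top((1+\sigma)\bar z_\ell-z_\ell)\le0$, identity (4) gives

$$(1+\sigma)s_0=\sum_{\ell<N_0}w_\ell^\top(1+\sigma)\bar z_\ell\le s_0-s_{N_0}+2N_0\bar rG .$$

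Hence $s_0\le(G_2+2N_0\bar rG)/\sigma$, and $|s_a|\le CG$ for all $a$. Since $N\ge2n$, every costate appears in some instance of (6). Therefore $\|\pi_\ell\|\le CG$. ∎

Let $\mu$ be twice the smallest eigenvalue of $H$, and let $\kappa=\|\Psi\|^2/\mu$.

**Lemma 2.** Let $x,x'\in\mathcal D$, $\Lambda<\infty$, and $\lambda,\lambda'\in[0,\Lambda]^{Np}$. For positive nondecreasing weights $\omega$, put $h_\omega=\sum_{\ell=1}^{N-1}(\omega_\ell-\omega_{\ell-1})^2/\omega_\ell$. Then

$$\|g(x,\lambda)-g(x',\lambda')\|_\omega\le C\Big(\sqrt{\omega_0\Lambda\|x-x'\|}+\Lambda\sqrt{h_\omega}\Big)+\kappa\|\lambda-\lambda'\|_\omega , \tag{7}$$

with $C$ independent of $\omega$.

*Proof.* Let $d_\ell=z_\ell-z_\ell'$ and $e_\ell=(\pi_\ell-\pi_\ell')^\top(x_\ell-x_\ell')$. Subtract the two systems (3). Monotonicity of normal cones gives $e_N\ge0$ and

$$e_\ell-e_{\ell+1}\ge\mu\|d_\ell\|^2+(\lambda_\ell-\lambda_\ell')^\top\Psi d_\ell . \tag{8}$$

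Lemma 1 gives $e_\ell\le\Gamma\|x_\ell-x'_\ell\|\le\Gamma\|d_\ell\|$ with $\Gamma=C\Lambda$. By summation by parts and the Cauchy–Schwarz inequality,

$$\sum_{\ell<N}\omega_\ell(e_\ell-e_{\ell+1})\le\omega_0e_0+\sum_{\ell=1}^{N-1}(\omega_\ell-\omega_{\ell-1})e_\ell\le\Gamma\omega_0\|x-x'\|+\Gamma\sqrt{h_\omega}\,\|d\|_\omega .$$

Together with (8), this yields

$$\mu\|d\|_\omega^2\le\Gamma\omega_0\|x-x'\|+\big(\Gamma\sqrt{h_\omega}+\|\Psi\|\,\|\lambda-\lambda'\|_\omega\big)\|d\|_\omega .$$

Solve this quadratic inequality and multiply by $\|\Psi\|$. ∎

**Theorem 1.** Under Assumptions 1 and 2, for $\Lambda\in[2,\infty]$ and $\Delta\in(0,1]$, the following hold:

1. $S_1\le C\Phi_1$ and $S_2\le C\Phi_2$.
2. If $\Lambda<\infty$, the optimal plans from $x,x'\in\mathcal D$ with $\|x-x'\|\le\Delta$, at a common price in $[0,\Lambda]^{Np}$, satisfy
$$\sum_{j\ge\ell}\|z_j-z_j'\|^2\le \frac{C\Lambda^2}{\ell+\Lambda/\Delta}.$$

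*Proof.* Boundedness of $\mathcal Z$ gives $S_1\le CN$ and $S_2\le C\sqrt N$. Now let $\Lambda<\infty$. Taking $\omega\equiv1$ in (7) gives $S_2\le C\sqrt{\Lambda\Delta}$.

Next take $\tau=\Lambda/\Delta$ and $\omega_\ell=\tau+\ell$. Then

$$h_\omega\le h:=\sum_{\ell<N}\frac1{\tau+\ell}\le2\ln(1+N/\tau),\qquad \|v\|_1\le\sqrt{ph}\,\|v\|_\omega\quad(v\in\mathbb R^{Np}).$$

Thus $S_1\le C\Lambda(\sqrt h+h)$. For $s\ge0$, both $\ln(1+s^2)$ and its square root are at most $2\ln(1+s)$. Setting $s=\sqrt{N/\tau}$ proves statement 1.

For $\lambda=\lambda'$, inequality (8) shows that $e_\ell$ is nonnegative and nonincreasing, with $e_\ell-e_{\ell+1}\ge\mu e_\ell^2/\Gamma^2$. Hence $1/e_{\ell+1}\ge1/e_\ell+\mu/\Gamma^2$ as long as $e_{\ell+1}>0$. Statement 2 follows from $e_0\le\Gamma\Delta$ and $\mu\sum_{j\ge\ell}\|d_j\|^2\le e_\ell$. ∎

### B. Matching Lower Bounds

The *benchmark* is subsystem 1 of [1, Section V]:

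$$A=\begin{bmatrix}1&1\\0&1\end{bmatrix},\quad B=\begin{bmatrix}1\\1\end{bmatrix},\quad \mathcal X=[-1,1]^2,\quad \mathcal U=[-0.3,0.3],\quad \Psi z=\frac{u}{0.65}\begin{bmatrix}1\\-1\end{bmatrix},$$

with $Q=I$, $R=0.1$, and $z^r=0$. The terminal weight and set may be any that satisfy Assumption 1. We take $\mathcal D=[-0.12,0.12]^2$. The inputs $-y-v$ and $y$ steer $(y,v)$ to the origin, so Assumption 2 holds with $\sigma=1/4$.

A plan is described by its positions $y_{-1},\dots,y_N$, through $x_\ell=(y_\ell,y_\ell-y_{\ell-1})$ and $u_\ell=\partial^2y_\ell$. Prices enter the cost as $\sum_\ell q_\ell u_\ell$, where $q_\ell=(\lambda_{\ell,1}-\lambda_{\ell,2})/0.65$ is the *input price*.

We construct two plans that bounce between the walls $y=\pm1$. In each crossing, all inputs but one are saturated. The location of the free input determines whether the gap between the plans expands or shrinks. The two types of crossing have the following steps, in units of $0.1$:

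$$\mathsf E=(2,-1,2,5\mid7,4,1),\qquad \mathsf S=(2,5,2\mid1,4,1,4,1).$$

Each list sums to $20$, and its other partial sums lie in $[1,19]$. Consecutive entries differ by $3$, except at the bar, where they differ by at most $2$.

*The first plan.* Fix a word of $m\ge1$ letters from $\{\mathsf E,\mathsf S\}$, and let $N\ge8m+10$.

- Start from $x=(0,0.1)$ and take the steps $0.1\cdot(4,1,4,1)$. This reaches $y=1$ at time $t_0=4$.
- For $j=0,\dots,m-1$, take the steps of letter $j$ multiplied by $0.1(-1)^{j+1}$. Let $f_j$ be the time of the bar and $t_{j+1}$ the arrival time.
- Finish with the steps $0.1(-1)^{m+1}(0,2,3,3,2)$, and then stay at zero.

Put $f_m=t_m$. The plan is feasible, and $y_{N-1}=y_N=0$. It touches a wall exactly at the times in $\mathcal T$, and its input is saturated exactly at the times in $\mathcal S$, where

$$\mathcal T=\{t_0,\dots,t_m,t_m+1\},\qquad \mathcal S=\{0,\dots,t_m\}\setminus\{f_0,\dots,f_m\}.$$

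*The second plan.* Choose $\alpha_0>0$. Set $\alpha_{j+1}=-\frac43\alpha_j$ if letter $j$ is $\mathsf E$, and $\alpha_{j+1}=-\frac35\alpha_j$ otherwise. With $f_{-1}=-1$, define

$$\eta_\ell=\alpha_j(\ell-t_j)\quad(f_{j-1}\le\ell\le f_j,\ 0\le j\le m),\qquad \eta_\ell=0\quad(\ell\ge t_m).$$

The chosen ratios make these formulas agree at each $f_j$. Write $a_j=|\alpha_j|$. Then $\eta$ vanishes on $\mathcal T$, and $\partial^2\eta$ vanishes except at the times $f_j$, where

$$|\partial^2\eta_{f_j}|=a_j+a_{j+1}\qquad(a_{m+1}:=0). \tag{9}$$

If $\max_ja_j\le0.02$, then $|\eta_\ell|\le0.1$, $|\eta_\ell-\eta_{\ell-1}|\le0.02$, and $|\partial^2\eta_\ell|\le0.04$. Hence $y'=y+\eta$ is a feasible plan from $x'=x+\alpha_0(-4,1)\in\mathcal D$.

The next lemma bounds the prices needed to make both plans optimal.

**Lemma 3.** Suppose $\max_ja_j\le0.02$, let $\bar\theta\ge0$, and put

$$\rho=\max_{0\le j\le m}\frac1{a_j}\sum_{l=j}^ma_l^2 .$$

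There is an input price $q$ with $\|q\|_\infty\le C_0(1+(1+\bar\theta)\rho)$ such that $y$ is optimal from $x$ at $q$, and $y'$ is optimal from $x'$ at $q+\theta\,\partial^2\eta$ for all $|\theta|\le\bar\theta$. Here $C_0\ge3$ is an absolute constant.

*Proof.* A feasible plan with $y_{N-1}=y_N=0$ is optimal at $q$ if some $\phi$ with $\phi_{N-1}=\phi_N=0$ satisfies

$$\xi^y_\ell:=-\partial^2\phi_\ell-2y_\ell\in\mathrm{nc}_{[-1,1]}(y_\ell),\qquad1\le\ell<N, \tag{10}$$

$$\xi^u_\ell:=\phi_\ell+2y_\ell-0.2u_\ell-q_\ell\in\mathrm{nc}_{\mathcal U}(u_\ell),\qquad0\le\ell<N. \tag{11}$$

To see this, let $y+v$ be another plan from the same state, so that $v_{-1}=v_0=0$. The terminal cost has zero gradient at $x_N=0$. Summing by parts, the derivative of the priced cost in direction $v$ is

$$\sum_{\ell=0}^{N-1}\big[2y_\ell v_\ell+(0.2u_\ell+q_\ell-2y_\ell)\partial^2v_\ell\big]=-\sum_{\ell=1}^{N-1}\xi^y_\ell v_\ell-\sum_{\ell=0}^{N-1}\xi^u_\ell\,\partial^2v_\ell\ge0 .$$

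Convexity gives optimality. We now build $\phi$ from three sequences.

Let $\bar\phi$ solve $\partial^2\bar\phi=-2y$ off $\mathcal T$ and vanish at $0,t_0,\dots,t_m$ and from $t_m+5$ onward. This amounts to Dirichlet problems on intervals of length at most $8$ and a backward recursion of four steps. Thus $\|\bar\phi\|_\infty\le C$.

Let $\phi^\circ$ interpolate linearly the values $17$ at time $0$, $17(-1)^j$ at $t_j$ for $j<m$, $(-1)^{m+1}$ at $t_m$, and $0$ from $t_m+1$ onward. Its slope has magnitude at least $2$ on every crossing and magnitude $1$ on $[t_m,t_m+1]$. Hence $\partial^2\phi^\circ=0$ off $\mathcal T$, and $-y_\ell\,\partial^2\phi^\circ_\ell\ge1$ on $\mathcal T$.

Given $\theta$, let $\psi$ vanish at $0$ and after $t_m$, and satisfy

$$\partial^2\psi=-2\eta\ \text{ off }\mathcal T,\qquad \psi_{f_j}=(0.2+\theta)\,\partial^2\eta_{f_j}-2\eta_{f_j}\quad(0\le j\le m). \tag{12}$$

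It is constructed backward from $f_m=t_m$: the values at $f_j$ and $t_{j+1}$ determine $\psi$ on $[t_j,t_{j+1}]$, and those at $0$ and $t_0$ determine it on $[0,t_0]$. Summation by parts over one crossing gives

$$\alpha_j\psi_{t_j}-\alpha_{j+1}\psi_{t_{j+1}}=\sum_{t_j<\ell<t_{j+1}}\big(\eta_\ell\,\partial^2\psi_\ell-\psi_\ell\,\partial^2\eta_\ell\big)=-2\sum_{t_j<\ell<t_{j+1}}\eta_\ell^2-\psi_{f_j}\partial^2\eta_{f_j}.$$

The right side has magnitude at most $C(1+\bar\theta)a_j^2$, and $|\alpha_m\psi_{t_m}|\le(1+\bar\theta)a_m^2$. Summing from $j$ onward yields $|\psi_{t_j}|\le C(1+\bar\theta)\rho$. Since $a_j\le\rho$ and the intervals have bounded length, $\|\psi\|_\infty\le C(1+\bar\theta)\rho$.

Finally, set $\phi=\bar\phi+K\phi^\circ$. Define $q$, independently of $\theta$, by requiring $\xi^u_\ell=K\,\mathrm{sgn}(u_\ell)$ on $\mathcal S$ and $\xi^u_\ell=0$ elsewhere. Then $\xi^y=0$ off $\mathcal T$, and $y_\ell\xi^y_\ell\ge K-C$ on $\mathcal T$.

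Now replace $(y,\phi,q)$ by $(y',\phi+\psi,q+\theta\partial^2\eta)$. By (12), $\xi^y$ is unchanged off $\mathcal T$ and $\xi^u$ is unchanged off $\mathcal S$. On these sets they change by at most $C(1+\bar\theta)\rho$. Take $K$ to be a sufficiently large absolute multiple of $1+(1+\bar\theta)\rho$. Then (10) and (11) hold for both plans, and $\|q\|_\infty\le CK$. ∎

**Theorem 2.** There are absolute constants $c,C_1>0$ such that the benchmark satisfies $S_1\ge c\Phi_1$ and $S_2\ge c\Phi_2$ whenever

$$0<\Delta\le1,\qquad C_1\le\Lambda\le\infty,\qquad N\ge C_1\ln(e/\Delta). \tag{13}$$

*Proof.* The case $\Lambda=\infty$ follows from the finite cap $\max\{C_1,N/\Delta\}$, so assume $\Lambda<\infty$. We carry a parameter $\bar\theta\ge0$ for use in Section IV; the present theorem needs only $\bar\theta=0$. Put

$$\beta=\frac1{20C_0(1+\bar\theta)},\qquad a_0=\beta\Delta,\qquad\tau=\frac\Lambda\Delta,\qquad m=\Big\lfloor\frac{N-10}8\Big\rfloor .$$

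Then $\beta\le0.02$ and $\|x-x'\|\le\Delta$. For $C_1$ large enough, we also have $\Lambda\ge4C_0$, $N\le25m$, and $m\ge2\log_{4/3}(1/\Delta)$.

We choose the word so that $a_j$ tracks a target $\bar a_j$ with $\bar a_0\ge a_0$ and $\frac35\bar a_j\le\bar a_{j+1}\le\bar a_j$. Let letter $j$ be $\mathsf E$ if $\frac43a_j\le\bar a_{j+1}$, and $\mathsf S$ otherwise. In the second case $a_{j+1}>\frac9{20}\bar a_{j+1}$, so induction gives

$$\min\big\{(4/3)^ja_0,\ \tfrac9{20}\bar a_j\big\}\le a_j\le\bar a_j . \tag{14}$$

*Case $m\ge\tau$.* Take $\bar a_j=\beta\Lambda/(\tau+j)$. Then $a_j\ge\frac9{20}\bar a_j$ and $\sum_{l\ge j}\bar a_l^2\le2\beta\Lambda\bar a_j$, so $\rho\le5\beta\Lambda$. Moreover,

$$\sum_ja_j\ge c\beta\Lambda\ln(1+m/\tau),\qquad\sum_ja_j^2\ge c\beta^2\Lambda\Delta .$$

*Case $m<\tau$.* Take the constant target $\bar a=\beta\min\{1,\sqrt{\Lambda\Delta/m}\}\ge a_0$. Then $a_j\ge\frac9{20}\beta\Delta$ and $\sum_ja_j^2\le2\beta^2\Lambda\Delta$, so again $\rho\le5\beta\Lambda$. By (14), $a_j\ge\frac9{20}\bar a$ for $j\ge m/2$. Hence

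$$\sum_ja_j\ge c\beta\min\{m,\sqrt{m\Lambda\Delta}\},\qquad\sum_ja_j^2\ge c\beta^2\min\{m,\Lambda\Delta\}.$$

In both cases $\max_ja_j\le\beta$, $\sum_ja_j\ge c\beta\Phi_1$, and $\sum_ja_j^2\ge c\beta^2\Phi_2^2$. Lemma 3 supplies an input price with $\|q\|_\infty\le C_0+\Lambda/4\le\Lambda/2$. It is induced by

$$\lambda^\circ_\ell=\tfrac\Lambda2(1,1)^\top+0.325\,q_\ell\,(1,-1)^\top\in[\Lambda/3,\,2\Lambda/3]^2 .$$

The difference $v^\circ=g(x',\lambda^\circ)-g(x,\lambda^\circ)$ has blocks $\partial^2\eta_\ell\,(1,-1)^\top/0.65$. By (9),

$$\|v^\circ\|_1\ge c\beta\Phi_1,\qquad\|v^\circ\|\ge c\beta\Phi_2 . \tag{15}$$

This proves the theorem. ∎

**Remark 1.** For a fixed cap, the response is Hölder continuous in the state with exponent $1/2$, in the Euclidean norm and uniformly in $N$. For the benchmark with $\Lambda\ge C_1$, no larger exponent is uniform in $N$. The case $m\ge\tau$ also shows that the $1/\ell$ tail in Theorem 1 is attained.

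## IV. Consequences for Privacy-Preserving DMPC

### A. Choice of the Price Cap

The bounds above are useful only if the cap need not grow with the horizon.

**Theorem 3.** Suppose that every entry of every $b_\ell$ is at least a fixed $\underline b>0$. Suppose also that, at the measured states, the trajectories in Assumption 2 can be chosen with $(1+\sigma)\sum_i\Psi_i\bar z_{i,\ell}\le b_\ell$. Then there is $\Lambda_0$, independent of $N$ and of those states, such that every optimal multiplier of (1) satisfies $\|\lambda^*_\ell\|_1\le\Lambda_0$ for all $\ell$. In particular, a cap $\Lambda\ge\Lambda_0$ leaves the set of dual maximizers unchanged.

*Proof.* Stack the subsystems. The stacked system is controllable in $n$ steps. Its stage sets

$$\tilde{\mathcal Z}_\ell=\Big\{z\in\prod_i\mathcal Z_i:\sum_i\Psi_iz_i\le b_\ell\Big\}$$

lie between two centered balls whose radii do not depend on $\ell$ or $N$. Write (3) for the optimal stacked plan at $\lambda^*$, with $\Psi=[\Psi_1\ \cdots\ \Psi_M]$. By complementary slackness, $\tilde\xi_\ell=\Psi^\top\lambda_\ell^*+\xi_\ell$ is normal to $\tilde{\mathcal Z}_\ell$ at $z_\ell$.

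The proof of Lemma 1 uses the stage sets only through the two radii and the margin $\sigma$. It therefore applies to $\tilde\xi_\ell$, now with $G\le C$, and gives $\|\tilde\xi_\ell\|\le\|w_\ell\|+G\le C$. Since $\xi_\ell^\top z_\ell\ge0$,

$$\underline b\,\|\lambda^*_\ell\|_1\le b_\ell^\top\lambda^*_\ell\le\tilde\xi_\ell^\top z_\ell\le C .$$

This proves the bound. ∎

### B. Privacy Analysis

For subsystem $i$, set $\theta_+^0=\theta_-^0=0$ and

$$\theta_+^{k+1}=\big(|1+\chi^kL_{ii}|+\kappa\gamma^k\big)\theta_+^k+\gamma^k,\qquad\theta_-^{k+1}=(1+\chi^kL_{ii})\,\theta_-^k+\gamma^k .$$

These sequences do not depend on $N$, $\Lambda$, or $\Delta$.

**Theorem 4.** Under Assumptions 1 and 2, Algorithm 1 has the following properties:

1. Every subsystem satisfies $\displaystyle\epsilon_i\le C\,\Phi_1\sum_{k=1}^{\bar k}\frac{\theta_+^k}{\nu^k}$.
2. If subsystem $i$ is the benchmark and (13) holds, then $\displaystyle\epsilon_i\ge\frac{c\,\Phi_1}{1+\max_{k\le\bar k}|\theta_-^k|}\sum_{k=1}^{\bar k}\frac{|\theta_-^k|}{\nu^k}$.
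3. For the benchmark with $\Lambda=\infty$, $\bar k\ge2$, and all parameters other than $N$ fixed, the budget is $\Theta(N)$ even if only the initialization $\lambda_i^0=0$ is allowed.

Thus, for fixed $\Delta$ and fixed algorithm parameters, the benchmark's budget is $\Theta(N)$ without a cap and $\Theta(\log N)$ with any fixed finite cap $\Lambda\ge C_1$.

*Proof.* The message sequence has a density that is a product of Laplace densities evaluated at $\hat\lambda_j^k-\lambda_j^k$. Each $\lambda_j^k$ is determined by $x_j$ and the earlier messages of the neighbors of $j$. It is continuous in those messages, because (7) with $x=x'$ and $\omega\equiv1$ makes the response Lipschitz in the price. The density is therefore positive and continuous.

Changing $x_i$ affects only the factors of subsystem $i$. Consequently,

$$\epsilon_i=\sup\sum_{k=1}^{\bar k}\frac{\|\lambda_i^k-\lambda_i'^k\|_1}{\nu^k}, \tag{16}$$

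where the supremum is over initializations, adjacent states, and neighbor messages common to both runs. The upper bound in (16) is the triangle inequality, and it is attained at $\hat\lambda_i^k=\lambda_i^k$.

The projection in (2) acts entrywise, so it is nonexpansive in $\|\cdot\|_1$ and in every $\|\cdot\|_\omega$. Lemma 2 and induction on $k$ give, for finite $\Lambda$,

$$\|\lambda_i^k-\lambda_i'^k\|_\omega\le C\theta_+^k\big(\sqrt{\omega_0\Lambda\Delta}+\Lambda\sqrt{h_\omega}\big). \tag{17}$$

Boundedness of $\mathcal Z_i$ also gives $\|\lambda_i^k-\lambda_i'^k\|_\infty\le C\theta_+^k$ for every $\Lambda$. With the two choices of weights in Theorem 1, we obtain

$$\|\lambda_i^k-\lambda_i'^k\|_1\le C\theta_+^k\Phi_1,\qquad\|\lambda_i^k-\lambda_i'^k\|\le C\theta_+^k\Phi_2 . \tag{18}$$

Statement 1 follows.

For statement 2, use the construction in Theorem 2 with $\bar\theta=5\max_{k\le\bar k}|\theta_-^k|$, and start from $\lambda_i^0=\lambda^\circ$. Choose the neighbor messages so that, in the run from $x$, the argument of the projection always equals $\lambda^\circ$. We claim that the run from $x'$ has

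$$\lambda_i'^k=\lambda^\circ+\theta_-^kv^\circ .$$

The entries of $\theta_-^kv^\circ$ have magnitude at most $2\beta|\theta^k_-|/0.65\le1$, so these vectors lie in the box. They induce the input prices $q+\theta\partial^2\eta$ with $|\theta|=2|\theta_-^k|/0.65^2\le\bar\theta$. By Lemma 3, the optimal plan remains $y'$. The claim then follows from (2) by induction, and (15) and (16) give statement 2.

For statement 3, take $x,x',\lambda^\circ$ from Theorem 2 for $\Lambda=\infty$. Choose the round-$0$ messages so that $\lambda_i^1=\lambda^\circ$. Theorem 1, applied with cap $2$ at the price $0$, gives $\|\lambda_i^1-\lambda_i'^1\|\le C\gamma^0$. Hence

$$\|g(x',\lambda_i'^1)-g(x',\lambda^\circ)\|\le C\kappa\gamma^0 .$$

Choose the round-$1$ messages so large that the projection is inactive in both runs. Then

$$\|\lambda_i^2-\lambda_i'^2\|_1\ge\gamma^1\|v^\circ\|_1-O(\sqrt N)\ge c\gamma^1N-O(\sqrt N).$$

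Statement 1 supplies the matching upper bound. ∎

**Remark 2.** We do not claim that $\lambda^\circ$ is an optimal or a likely price. Pure DP must cover it because the noise can produce it. The logarithmic lower bound uses the freedom of initialization in Definition 1, and it concerns a cap that is the same at all stages.

### C. Horizon-Independent Privacy

The remaining logarithm can be removed by changing the noise.

**Theorem 5.** Let Assumptions 1 and 2 hold, and fix $\Lambda<\infty$, $\Delta$, and the algorithm parameters.

1. Suppose the entries of $\zeta_i^k$ are independent centered Gaussians with standard deviation $\nu^k$. Then, for all $N\ge N_0$ and $\delta\in(0,1)$, Algorithm 1 is $(\varrho+2\sqrt{\varrho\ln(1/\delta)},\delta)$-DP for subsystem $i$, where $\varrho=C\Lambda\Delta\sum_{k=1}^{\bar k}(\theta_+^k/\nu^k)^2$.
2. Suppose instead that the entries at stage $\ell$ are Laplace with scale $\nu^k\varsigma_\ell$, where $1\le\varsigma_0\le\varsigma_1\le\cdots$ is a fixed sequence. Then $\sup_N\epsilon_i<\infty$ provided that
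$$\Sigma:=\sum_{\ell=0}^\infty\frac1{(\ell+1)\,\varsigma_\ell}<\infty .$$
For the benchmark with $\Lambda\ge C_1$, this condition is also necessary.

*Proof.* We use three facts from [16]. Two Gaussians with covariance $\nu^2I$ and mean difference $d$ have Rényi divergence $\alpha\|d\|^2/(2\nu^2)$ of order $\alpha$. Uniform bounds on conditional divergences add under adaptive composition. A bound $\alpha\varrho$ for all $\alpha>1$ implies $(\varrho+2\sqrt{\varrho\ln(1/\delta)},\delta)$-DP. Statement 1 now follows from the second bound in (18).

For statement 2, formula (16) holds with $\|v\|_1$ replaced by $\sum_\ell\|v_\ell\|_1/\varsigma_\ell$. Take $\omega_\ell=\sum_{j\le\ell}1/\varsigma_j\ge(\ell+1)/\varsigma_\ell$. Then $\omega_0\le1$ and

$$h_\omega\le\sum_\ell\frac1{\varsigma_\ell^2\,\omega_\ell}\le\Sigma,\qquad\sum_\ell\frac{\|v_\ell\|_1}{\varsigma_\ell}\le\sqrt{p\Sigma}\,\|v\|_\omega .$$

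Sufficiency follows from (17).

For necessity, let $N$ be large enough that the case $m\ge\tau$ of Theorem 2 applies, and start from $\lambda^\circ$. Since $f_j\le8j+8$, the first update alone gives

$$\epsilon_i\ge\frac{c\gamma^0\beta\Lambda}{\nu^1}\sum_{j=0}^m\frac1{(\tau+j)\,\varsigma_{8j+8}},$$

with $\beta$ as in the proof of Theorem 4. Because $\varsigma$ is nondecreasing, the sum diverges as $N\to\infty$ when $\Sigma=\infty$. ∎

For example, $\varsigma_\ell=\ln^2(e+\ell)$ gives a bounded pure budget, while $\varsigma_\ell=\ln(e+\ell)$ does not for the benchmark.

The square-root law also limits mechanisms other than Algorithm 1. Consider any mechanism that receives a public price $\lambda\in[0,\Lambda]^{Np}$ and releases an estimate $\hat g$ of the response, with pure $\epsilon$-DP for states at distance at most $\Delta$. Define its error as $\sup_{x,\lambda}\mathbb E\|\hat g-g(x,\lambda)\|^2$.

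**Theorem 6.** Let $\Delta\le\epsilon\le1$. Under Assumptions 1 and 2, some such mechanism has error at most $C\min\{N,\Lambda\Delta/\epsilon\}$. For the benchmark under (13), every such mechanism has error at least $c\min\{N,\Lambda\Delta/\epsilon\}$.

*Proof.* Release $g(\Pi_{\mathcal D}[x+\zeta],\lambda)$, where $\zeta$ has independent Laplace entries of scale $\sqrt n\,\Delta/\epsilon$. This is a function of an $\epsilon$-DP release of $x$. Its squared error is at most $CN$ and, by Lemma 2, at most $C\Lambda\|\zeta\|$. Taking expectations gives the upper bound.

For the lower bound, apply Theorem 2 with the radius $\lfloor1/\epsilon\rfloor\Delta$, which lies between $\max\{\Delta,\Delta/(2\epsilon)\}$ and $1$. This gives states $x,x'$ whose responses $g,g'$ at one price satisfy $\|g-g'\|^2\ge c\min\{N,\Lambda\Delta/\epsilon\}$. The states are joined by $\lfloor1/\epsilon\rfloor$ adjacent steps in $\mathcal D$, so the two output laws agree within a factor $e$. Therefore

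$$\mathbb E_x\|\hat g-g\|^2+\mathbb E_{x'}\|\hat g-g'\|^2\ge e^{-1}\,\mathbb E_x\big[\|\hat g-g\|^2+\|\hat g-g'\|^2\big]\ge\frac{\|g-g'\|^2}{2e}.$$

One of the two errors is at least half of this amount. ∎

For the benchmark with a fixed cap $\Lambda\ge C_1$ and a long horizon, the best squared error is thus of order $\Delta/\epsilon$. A uniformly Lipschitz response would allow order $(\Delta/\epsilon)^2$.

## V. Numerical Example

The following values come directly from Section III-B and can be checked by hand. Table I shows the two plans for the one-letter word $\mathsf E$ with $\alpha_0=0.003$. The plans touch the walls together at $\ell=4$ and $\ell=11$. Their inputs first differ at $\ell=8$, four steps after one contact and three before the next. This turns a velocity gap of $0.003$ into one of $0.004$.

**Table I. One expanding crossing.**

| $\ell$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 |
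|---|---|---|---|---|---|---|---|---|---|---|---|---|
| $10\,y_\ell$ | 0 | 4 | 5 | 9 | 10 | 8 | 9 | 7 | 2 | −5 | −9 | −10 |
| $10\,u_\ell$ | 3 | −3 | 3 | −3 | −3 | 3 | −3 | −3 | −2 | 3 | 3 | 1 |
| $10^3(y'_\ell-y_\ell)$ | −12 | −9 | −6 | −3 | 0 | 3 | 6 | 9 | 12 | 8 | 4 | 0 |
| $10^3(u'_\ell-u_\ell)$ | 0 | 0 | 0 | 0 | 0 | 0 | 0 | 0 | −7 | 0 | 0 | 4 |

Now repeat $\mathsf E$ a total of $m$ times, with $a_0=0.02\,(3/4)^{2m}$ and $N=8m+10$. Then $\rho\le\frac{16}7a_m^2/a_0<0.05$. By Lemma 3, both plans are optimal at a common price that is bounded independently of $m$. The initial states differ by $\sqrt{17}\,a_0$, while the inputs at $t_m$ differ by $(4/3)^ma_0$.

The Lipschitz constant of the benchmark's response therefore grows exponentially with $N$, even under a sufficiently large fixed cap and although both eigenvalues of $A$ equal one. An analysis based on that constant cannot give the logarithmic budget of Theorem 4.

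## VI. Conclusion

For controllable, polytopically constrained linear-quadratic subsystems with a feasibility margin, we determined the worst-case order of the price-response sensitivity over the range (13). With a fixed number of iterations at one sampling instant, the worst-case budget for state privacy is linear in the horizon without a price cap and logarithmic with a sufficiently large fixed one. Under the cap, Gaussian noise or a slowly growing Laplace profile gives a guarantee independent of the horizon. It remains open which plants exhibit the logarithm, and how the budget accumulates across sampling instants in closed loop.

## References

[1] K. Zhang, Y. Wang, Z. Song, and Z. Li, "Differentially-private distributed model predictive control of linear discrete-time systems with global constraints," arXiv:2405.18690, 2024.

[2] Z. Wang and C. J. Ong, "Distributed model predictive control of linear discrete-time systems with local and global constraints," *Automatica*, vol. 81, 2017.

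[3] A. Falsone, K. Margellos, S. Garatti, and M. Prandini, "Dual decomposition for multi-agent distributed optimization with coupling constraints," *Automatica*, vol. 84, 2017.

[4] Z. Huang, S. Mitra, and N. Vaidya, "Differentially private distributed optimization," in *Proc. ICDCN*, 2015.

[5] J. Hsu, Z. Huang, A. Roth, and Z. S. Wu, "Jointly private convex programming," arXiv:1411.0998, 2014.

[6] S. Han, U. Topcu, and G. J. Pappas, "Differentially private distributed constrained optimization," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[7] R. Dobbe, Y. Pu, J. Zhu, K. Ramchandran, and C. Tomlin, "Customized local differential privacy for multi-agent distributed optimization," arXiv:1806.06035, 2018.

[8] A. Muñoz Medina, U. Syed, S. Vassilvitskii, and E. Vitercik, "Private optimization without constraint violations," arXiv:2007.01181, 2020.

[9] W. Xu and M. Anitescu, "Exponentially accurate temporal decomposition for long-horizon linear-quadratic dynamic optimization," *SIAM J. Optim.*, vol. 28, 2018.

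[10] S. Shin, M. Anitescu, and V. M. Zavala, "Exponential decay of sensitivity in graph-structured nonlinear programs," arXiv:2101.03067, 2021.

[11] S. Shin and V. M. Zavala, "Controllability and observability imply exponential decay of sensitivity in dynamic optimization," arXiv:2101.06350, 2021.

[12] Y. Lin, Y. Hu, G. Qu, T. Li, and A. Wierman, "Bounded-regret MPC via perturbation analysis: Prediction error, constraints, and nonlinearity," arXiv:2210.12312, 2022.

[13] D. Gale, "On optimal development in a multi-sector economy," *Rev. Econ. Stud.*, vol. 34, 1967.

[14] L. W. McKenzie, "Turnpike theory," *Econometrica*, vol. 44, 1976.

[15] H. Brezis, "Équations d'évolution du second ordre associées à des opérateurs monotones," *Israel J. Math.*, vol. 12, 1972.

[16] M. Bun and T. Steinke, "Concentrated differential privacy: Simplifications, extensions, and lower bounds," in *Proc. TCC*, 2016.
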